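# Collusion in Egalitarian Pairwise Kidney Exchange: A Sharp Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The egalitarian mechanism for pairwise kidney exchange is Lorenz-dominant and strategy-proof, and Li, Liu, Huang and Tang showed how to compute it efficiently. We ask how far its incentive guarantee can be strengthened. We consider coalitions that are unknown to the designer, hide compatible exchanges, and maximize the expected number of their members who are matched.

Under the egalitarian mechanism, no coalition can more than double its utility. We prove that no mechanism can lower this constant without a polynomial loss. For $1\le\beta<2$, define $\gamma\in(0,1/2]$ by $\beta=2^{1-H(\gamma)}$, where $H$ is the binary entropy. If a mechanism holds all coalitions of size at most $k\le n/2$ to a factor $\beta$, then on some pool of $n$ pairs it performs at most a $2k^{-\gamma}$ fraction of the possible transplants.

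When coalitions may only secede, this bound is tight within a factor 6: a tilted version of water-filling gives every patient at least a $k^{-\gamma}/3$ fraction of her egalitarian utility. Against arbitrary hiding by coalitions of any size, the best approximation of Lorenz dominance compatible with a fixed factor $2-\epsilon$ is $n^{\Theta(\epsilon/\log(2/\epsilon))}$. If no gain at all is allowed and only the number of transplants counts, the best approximation factor lies between $\Omega(n^{1/2})$ and $O(n^{0.523})$.

**Keywords:** Kidney Exchange, Collusion, Lorenz Dominance, Lower Bounds

## 1. INTRODUCTION

A kidney exchange should be fair, hard to manipulate, and quick to clear. For pairwise exchange with 0-1 preferences, one mechanism meets all three demands. The egalitarian mechanism of Roth, Sönmez and Ünver [15] selects the Lorenz-dominant lottery over matchings, and no patient gains from declaring a compatible donor incompatible. Li, Liu, Huang and Tang [14] described this mechanism as a water-filling process and computed it by parametric flow.

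The incentive guarantee concerns one patient at a time. Reports, however, can be coordinated, for example by a physician who treats several patients. A patient who is sure to be matched can turn down outsiders at no cost, and so steer her donor's kidney to a member of her group. It is natural to look for a mechanism that gives up a little fairness or efficiency in return for resisting such groups.

We show that a little is not enough. The egalitarian mechanism limits every coalition to a factor 2, and any smaller constant forces a mechanism to forgo almost all transplants on some pool.

### 1.1 Our Contribution

For $0<\gamma\le 1/2$, write
$$\beta(\gamma)=2\gamma^\gamma(1-\gamma)^{1-\gamma}=2^{1-H(\gamma)}.$$
This function decreases from 2 to 1. Our results are as follows.

1. (Section 3) On every graph, the egalitarian mechanism limits every coalition to a factor 2.

2. (Section 4) Any mechanism that limits coalitions of size at most $k\le n/2$ to a factor $\beta(\gamma)$ loses a factor $k^\gamma/2$ in the number of transplants. The loss occurs on a pool where about half of the patients could be matched. The proof uses only *secessions*, in which a coalition refuses all outsiders.

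3. (Section 5) A tilted water-filling mechanism matches this bound against secessions, within a factor 6 and for every $\gamma$. Its guarantee holds for each individual patient. Against arbitrary hiding with factor $2-\epsilon$, its exponent is within a factor $2+o(1)$ of optimal as $\epsilon\to0$.

4. (Section 6) We construct a mechanism that no coalition can profitably manipulate and that loses a factor $O(n^{0.523})$ in the number of transplants. The lower bound is $\Omega(n^{1/2})$. We claim no fairness guarantee for this mechanism.

Thus we determine the exponent exactly for secessions. For arbitrary hiding we determine the threshold 2 exactly, but the exponent only up to the stated gaps.

### 1.2 Other Related Work

The closest earlier work concerns coalitions whose members cannot compensate one another. Bogomolnaia and Moulin [3] proved that the egalitarian rule on bipartite graphs is group strategy-proof for each side. Chandramouli and Sethuraman [4] proved related results for rationing on networks. Coalitions that maximize total utility were studied in models with money by Schummer [16] and by Goldberg and Hartline [13]. Measuring a manipulation by the ratio of utilities follows Chen, Deng and Zhang [6].

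Hospitals in multi-hospital exchange also maximize total utility [1, 2]; see [8] for recent work on stability. There the mechanism knows who owns each pair, and a strategy-proof 2-approximation exists against hospitals that hide pairs [1]. Our mechanisms do not know the coalition.

Later work on the egalitarian lottery has concentrated on algorithms and on richer exchanges [5, 12]. The densities we use are those of the bottleneck decomposition of Wu and Zhang [18], an instance of Fujishige's lexicographically optimal base [10]. For the resource-sharing mechanism built on that decomposition, Cheng, Deng, Li and Yan [7] proved a factor 2 against a different deviation, in which one agent splits her identity. We know of no earlier bounds on the trade-off studied here.

### 1.3 Problem Description

A *pool* is an undirected graph $G$ on a set $V$ of $n$ patient-donor pairs. Its edges are the possible exchanges. A *mechanism* assigns to each pool on $V$ a lottery over its matchings. The utility $x^G_v$ is the probability that $v$ is matched. For a vector $x$, we write $x(S)=\sum_{v\in S}x_v$.

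The egalitarian profile $x^*$ is the utility profile that maximizes the sum of the $t$ smallest utilities for all $t$ simultaneously.

**Definition 1. (Lorenz factor)** A mechanism has *Lorenz factor* $\alpha$ if, for every pool and every $t$, the sum of its $t$ smallest utilities is at least $1/\alpha$ times the corresponding sum for $x^*$.

The guarantee $x^G\ge x^*/\alpha$ implies Lorenz factor $\alpha$. In turn, Lorenz factor $\alpha$ implies that the expected number of transplants is at least $1/\alpha$ of the maximum.

**Definition 2. (Collusion)** A *manipulation* of $G$ by $S\subseteq V$ is a graph $G'$ obtained by deleting edges that have at least one endpoint in $S$. The *secession* of $S$ deletes exactly the edges between $S$ and $V\setminus S$. A mechanism is *$\beta$-collusion-proof* if
$$x^{G'}(S)\le\beta\,x^G(S)$$
for every pool, coalition and manipulation. It is *$(\beta,k)$-secession-proof* if this holds for all secessions with $|S|\le k$.

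**Example 1.1.** In a star with $a$ leaves, the center and one leaf have total egalitarian utility $1+1/a$. By seceding they obtain 2.

**Example 1.2.** A coalition does not need a well-off member. Take a star with center $u$ and $a$ leaves, and let $1\le j\le a$. Join $a-j$ of these leaves to the centers of $a-j$ further stars, one leaf to each, where every further star has $a$ leaves of its own. All original leaves have egalitarian utility $1/a$. If the $a-j$ selected leaves refuse $u$, the total utility of the $a$ leaves of $u$ rises from 1 to $1+(a-j)/(a+1)$.

## 2. PRELIMINARIES

Given nonnegative edge weights, the *load* of a vertex is the total weight of its edges. By Edmonds' description of the matching polytope [9], the weights are the edge probabilities of a matching lottery in either of two cases:

- the graph is bipartite and all loads are at most 1;
- the graph is arbitrary and all loads are at most $2/3$.

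In the second case, an odd set $U$ with $|U|\ge3$ spans weight at most $|U|/3\le(|U|-1)/2$, as required.

Let $\operatorname{rank}(U)$ be the largest number of vertices of $U$ covered by one matching. This function is submodular, and every utility profile satisfies $x(U)\le\operatorname{rank}(U)$. Water-filling [14] freezes vertices only in tight sets, and unions of tight sets are tight. Hence
$$x^*(L)=\operatorname{rank}(L)\quad\text{for every set }L=\{v:x^*_v\le s\}.\tag{1}$$

We now give a short derivation of the decomposition of [18]. Informally, each vertex sends one unit to its poorest neighbors, and its density is the amount it receives.

**Lemma 1. (Densities)** *Every graph has densities $\rho_v\ge0$, which vanish exactly on isolated vertices, and flows $f_{uv}\ge0$ on ordered adjacent pairs, such that:*

*(a) $\rho_u\rho_v\ge1$ on every edge, with equality if $f_{uv}>0$;*

*(b) $\sum_v f_{uv}=1$ for every non-isolated $u$, and $\sum_u f_{uv}=\rho_v$ for every $v$;*

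*(c) $f_{uv}=\rho_vf_{vu}$.*

Proof: Over the non-isolated vertices, minimize $\sum_v e^{t_v}$ subject to $t_u+t_v\ge0$ on all edges. The objective is strictly convex and its feasible sublevel sets are compact, so there is a unique minimizer. The optimality conditions give multipliers $\mu_{uv}=\mu_{vu}\ge0$, supported on tight edges, with $e^{t_v}=\sum_u\mu_{uv}$. Set $\rho_v=e^{2t_v}$ and $f_{uv}=\mu_{uv}e^{-t_u}=\mu_{uv}e^{t_v}$. ■

By (b), $\rho_v$ is at most the degree of $v$.

Call a function $\phi\ge 0$ *balanced* if $\phi(0)=0$ and $\phi(r)=r\phi(1/r)$ for $r>0$. For such a function, (a) and (c) give well-defined edge weights
$$w_{uv}=f_{uv}\,\phi(\rho_u)=f_{vu}\,\phi(\rho_v).\tag{2}$$
The load of $v$ under these weights is $\phi(\rho_v)$.

**Lemma 2.** *For every $v$, we have $\min(\rho_v,2/3)\le x^*_v\le\min(\rho_v,1)$. If $\rho_v>2$, then $x^*_v=1$.*

Proof: Apply (2) with $\phi(r)=\min(r,1)$. The support of the weights consists of a bipartite graph between $\{\rho<1\}$ and $\{\rho>1\}$, and a graph on $\{\rho=1\}$. Scale the latter part by $2/3$. We obtain a utility profile $z$, with $z_v=2/3$ if $\rho_v=1$ and $z_v=\min(\rho_v,1)$ otherwise.

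Fix $0\le s<1$, and let $I=\{\rho\le s\}$ and $L=\{x^*\le s\}$. By Lemma 1, $I$ is independent and its neighbors send all their flow into $I$. Thus $z(I)=|N(I)|\ge\operatorname{rank}(I)$. By (1) and submodularity, each of
$$x^*(I\cup L)+z(I\cap L)\quad\text{and}\quad z(I\cup L)+x^*(I\cap L)$$
is at most $z(I)+x^*(L)$. Therefore
$$x^*(I\setminus L)\le z(I\setminus L),\qquad z(L\setminus I)\le x^*(L\setminus I).$$

On $I\setminus L$ we have $x^*>s\ge z$, so $I\subseteq L$. If $s<2/3$, then on $L\setminus I$ we have $z>s\ge x^*$, so $L\subseteq I$. These inclusions give the two bounds.

Finally, take $I=\{\rho<1/2\}$. Then $x^*(I)=\rho(I)=|N(I)|$, so every vertex of $N(I)$ is always matched. Every vertex of density above 2 belongs to $N(I)$. ■

## 3. A FACTOR OF TWO FOR THE EGALITARIAN MECHANISM

A manipulation can change utilities far from the deleted edges. The next lemma nevertheless charges the coalition's gains to its own members.

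Primes refer to the manipulated graph $G'$. We discard vertices that are isolated in $G$, and we read $1/0$ as $\infty$.

**Lemma 3.** *Let $g:(0,\infty)\times[0,\infty]\to[0,\infty)$ be nonincreasing in its first argument and nondecreasing in its second, with $g(r,r')=0$ for $r'\le r$. Every manipulation by $S$ satisfies*
$$\sum_{v\in S}\rho'_v\,g(\rho_v,\rho'_v)\le\sum_{v\in S}\Big(g(1/\rho_v,1/\rho'_v)+\rho_v\,g(\rho_v,\infty)\Big).$$

Proof: Write $g_v=g(\rho_v,\rho'_v)$ and $h_u=g(1/\rho_u,1/\rho'_u)$. If $f'_{uv}>0$, then $\rho'_v=1/\rho'_u$ and $\rho_v\ge1/\rho_u$, so $g_v\le h_u$. Hence
$$\sum_v\rho'_vg_v=\sum_{u,v}f'_{uv}g_v\le\sum_uh_u.\tag{3}$$

Now let $u\notin S$ and $f_{uv}>0$, so that $h_u=g(\rho_v,1/\rho'_u)$. If $v\notin S$, the edge $uv$ survives in $G'$. Then $\rho'_v\ge1/\rho'_u$, and so $h_u\le g_v$. If $v\in S$, we use $h_u\le g(\rho_v,\infty)$. Summing with weights $f_{uv}$ gives
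$$\sum_{u\notin S}h_u\le\sum_{v\notin S}\rho_vg_v+\sum_{v\in S}\rho_v\,g(\rho_v,\infty).$$
Since $g_v>0$ implies $\rho_v<\rho'_v$, the first sum on the right is at most $\sum_{v\notin S}\rho'_vg_v$. Substitute into (3) and cancel. ■

**Theorem 1.** *The egalitarian mechanism is 2-collusion-proof.*

Proof: Split $S$ into $S_1,S_2,S_3$ according to whether $\rho_v<1/2$, $1/2\le\rho_v\le2$, or $\rho_v>2$. Let $g(r,r')=1$ if $r<1/2$ and $r'>r$, and let $g(r,r')=0$ otherwise.

By Lemma 3, the members of $S_1$ whose density rises have total new density at most $|S_3|+\rho(S_1)$. The other members of $S_1$ have total new density at most $\rho(S_1)$. By Lemma 2, the new utility of $S$ is at most
$$\rho'(S_1)+|S_2|+|S_3|\le2\rho(S_1)+|S_2|+2|S_3|\le2x^*(S).\qquad■$$

## 4. THE LOWER BOUND VIA NESTED STARS

A mechanism can discourage the secession in Example 1.1 only by serving small stars less often than large ones. It must do so at every scale, and the losses multiply.

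Put $r=\gamma/(1-\gamma)\le1$. The function $s\mapsto\ln(1+e^s)-\gamma s$ has second derivative in $[0,1/4]$. It attains its minimum $\ln(2/\beta(\gamma))$ at $s=\ln r$. Thus, for all $z>0$,
$$z^\gamma\le\frac{\beta(\gamma)}2(1+z)\le z^\gamma\exp\Big(\tfrac18\ln^2(z/r)\Big).\tag{4}$$

**Theorem 2.** *Let $0<\gamma\le1/2$ and $2\le k\le n/2$. For every $(\beta(\gamma),k)$-secession-proof mechanism, there is a pool on which the expected number of transplants is at most $2k^{-\gamma}$ times the maximum. This pool consists of $\lfloor n/4\rfloor$ disjoint edges and isolated vertices. In particular, the Lorenz factor is at least $k^\gamma/2$.*

Proof: Average the mechanism over all relabelings of $V$. The result is still secession-proof, and it commutes with relabeling. It suffices to prove the bound for this average, since the bound then holds for the original mechanism on some relabeled pool.

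For $1\le j\le k$, let $G_j$ consist of a star with $j$ leaves, $\lfloor n/4\rfloor-1$ further disjoint edges, and isolated vertices. Let $F(j)$ be the utility of the center. By symmetry, each leaf has utility $F(j)/j$.

If the center secedes with $i<j$ leaves, the result is a copy of $G_i$. Therefore
$$2F(i)\le\beta(\gamma)\,(1+i/j)\,F(j).$$
For $j=\lfloor i/r\rfloor+1$, we have $j>i$ and $1<jr/i\le1+1/i$. If $j\le k$, then (4) gives
$$F(i)\le e^{1/(8i^2)}\,(i/j)^\gamma\,F(j).$$

Iterate $i\mapsto\lfloor i/r\rfloor+1$ from $i=1$, and let $\ell$ be the last value that is at most $k$. Then $\ell\ge rk$. The values visited are distinct, $F(\ell)\le1$, and $r^{-\gamma}\le\gamma^{-\gamma}\le e^{1/e}$. Multiplying the inequalities yields
$$F(1)\le e^{\pi^2/48}\,\ell^{-\gamma}\le e^{\pi^2/48+1/e}\,k^{-\gamma}<2k^{-\gamma}.$$
All edges of $G_1$ are symmetric, so each is used with probability $F(1)$. ■

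For example, if a mechanism always performs a constant fraction of the possible transplants, then it allows some coalition a factor $2-O(\log\log n/\log n)$.

## 5. UPPER BOUNDS VIA TILTED WATER-FILLING

The lower bound suggests giving the center of a star with $a$ leaves utility proportional to $a^\gamma$. Densities extend this rule to all graphs.

**The mechanism:** Given $\gamma$ and $k$, let $\phi$ be the balanced function with
$$\phi(r)=\min(r^\gamma,\,2k^\gamma)\qquad\text{for }r\ge1.$$
It is nondecreasing, and $\phi(r)\ge\min(r,1)$ for all $r$. Divide the weights (2) by $3k^\gamma$. All loads are then at most $2/3$, so the weights define a lottery. We call this mechanism $\mathsf{Tilt}(\gamma,k)$. By Lemma 2, its utilities satisfy
$$x_v^G=\frac{\phi(\rho_v)}{3k^\gamma}\ge\frac{x^*_v}{3k^\gamma}.\tag{5}$$

Each vertex sends flow only to its neighbors of least density. Hence $\rho$ is the lexicographically optimal vector of inflows, and one parametric flow computation [11] finds the utility profile.

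### 5.1 Secessions

**Theorem 3.** *For $0<\gamma\le1/2$, the mechanism $\mathsf{Tilt}(\gamma,k)$ is $(\beta(\gamma),k)$-secession-proof. Hence, for $2\le k\le n/2$, the best Lorenz factor of such mechanisms lies between $k^\gamma/2$ and $3k^\gamma$.*

Proof: Let $S$ secede, where $|S|\le k$, and let $w'$ be the weights (2) in $G'$. With sums over the edges inside $S$ of positive weight,
$$\sum_{v\in S}\phi(\rho'_v)=2\sum_{uv}w'_{uv},\qquad
\sum_{v\in S}\phi(\rho_v)\ge\sum_{uv}w'_{uv}\left(\frac{\phi(\rho_u)}{\phi(\rho'_u)}+\frac{\phi(\rho_v)}{\phi(\rho'_v)}\right).$$
It suffices to show that each bracket is at least $2/\beta(\gamma)$.

Name the endpoints so that $\rho'_u=a\ge1$ and $\rho'_v=1/a$. Then $a\le k$. Put $b=\rho_u$. Since $\rho_v\ge1/b$, the bracket is at least
$$a^{-\gamma}\,\phi(b)\,(1+a/b).$$

If $b<1$, replacing $b$ by $c=1/b$ does not increase this expression, because
$$\phi(b)(1+a/b)=\phi(c)(a+1/c)\ge\phi(c)(1+a/c).$$
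So assume $b\ge1$. If $\phi(b)=2k^\gamma$, the expression is at least 2. Otherwise it equals $(1+z)z^{-\gamma}$ with $z=a/b$, which is at least $2/\beta(\gamma)$ by (4).

The last assertion follows from (5) and Theorem 2. ■

At $\gamma=1/2$, this is an instance of the classical fact that competitive payoffs lie in the core [17]. A block with $p$ vertices on one side and $q$ on the other produces total utility proportional to $\sqrt{pq}$, and each vertex receives its marginal product.

### 5.2 Arbitrary Manipulations

For $0<c\le1$, define
$$m(c)=\max_{0\le t\le1}(t^c-t),\qquad M(c)=\max_{0\le t\le1}(2t^c-t).$$
For $c<1$, we have $m(c)=(1-c)c^{c/(1-c)}$.

**Lemma 4.** *For $0<\gamma\le1/2$, we have $M(\gamma)+m(1-\gamma)\le1+m(\gamma)$.*

Proof: Both $m$ and $M$ are maxima of convex functions of $c$, so they are convex. Since $m(1/2)=1/4$ and $m(1)=0$, we have $m(1-\gamma)\le\gamma/2$.

Suppose $\gamma\le1/4$. The maximizer in $M(\gamma)$ satisfies $t\le t^{1-\gamma}=2\gamma\le1/2$. Thus
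$$M(\gamma)\le2^{-\gamma}+m(\gamma)\le1-\gamma/2+m(\gamma).$$

Suppose $\gamma\ge1/4$. From $M(1/4)=\frac32\cdot2^{-1/3}<5/4$ and $M(1/2)=1$, we get $M(\gamma)\le3/2-\gamma$. Taking $t=1/4$ gives
$$1+m(\gamma)\ge\tfrac34+4^{-\gamma}\ge\tfrac54+(\tfrac12-\gamma)\ln2\ge\tfrac32-\tfrac\gamma2.$$
In both cases the claim follows. ■

**Theorem 4.** *For $0<\gamma\le1/2$, the mechanism $\mathsf{Tilt}(\gamma,n)$ is $(1+m(\gamma))$-collusion-proof.*

Proof: All nonzero densities lie in $[1/n,n]$, so we may take $\phi(r)=\min(r^\gamma,r^{1-\gamma})$ for all $r$. The function $\phi(r)/r$ is nonincreasing, and
$$t^{1-\gamma}\phi(r)\le\phi(tr)\le t^\gamma\phi(r)\qquad(0<t\le1).$$

Define
$$g(r,r')=\sup\left\{\frac{\phi(s')-\phi(s)}{s'}:\ r\le s\le s'\le r',\ s'<\infty\right\},$$
with value 0 if the set is empty. With $t=s/s'$, the quotient is at most $(\phi(s)/s)(t^\gamma-t)$. If $s\ge1$, it equals $(\phi(s)/s)(t^{1-\gamma}-t)$. Hence
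$$r\,g(r,\infty)\le\begin{cases}m(\gamma)\,\phi(r)&\text{for all }r>0,\\ m(1-\gamma)\,\phi(r)&\text{for }r\ge1.\end{cases}\tag{6}$$

The function $g$ satisfies the hypotheses of Lemma 3. That lemma gives $\sum_S\phi(\rho'_v)\le\sum_S\Lambda(\rho_v,\rho'_v)$, where
$$\Lambda(r,r')=\phi(r')-r'g(r,r')+g(1/r,1/r')+r\,g(r,\infty).$$
We show that $\Lambda(r,r')\le(1+m(\gamma))\phi(r)$.

*Case $r'\ge r$.* The third term vanishes. By the definition of $g$, the first two terms sum to at most $\phi(r)$. Now apply (6).

*Case $r'<r$.* The second term vanishes. In the supremum defining the third term, write $s'=1/(tr)$, so that $r'\le tr\le r$. Since $s\ge1/r$ and $\phi$ is balanced, the quotient is at most $\phi(tr)-t\phi(r)$. Therefore
$$\phi(r')+g(1/r,1/r')\le\max_{0\le t\le1}\big(2\phi(tr)-t\phi(r)\big).$$
If $r\le1$, the right side is at most $\phi(r)\max_t(2\sqrt t-t)=\phi(r)$, and (6) finishes the proof. If $r>1$, it is at most $M(\gamma)\phi(r)$, and we apply (6) and Lemma 4. ■

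This analysis of $\mathsf{Tilt}$ is tight. In Example 1.2, let $a\to\infty$ with $j/a\to t$. The coalition's factor then tends to $1+t^\gamma-t$.

**Corollary 4.1.** *Fix $0<\epsilon\le1$. As $n\to\infty$, the best Lorenz factor of a $(2-\epsilon)$-collusion-proof mechanism is $n^{\Theta(\epsilon/\log(2/\epsilon))}$, with absolute constants in the exponent. As $\epsilon\to0$, the exponent lies between $(1/2-o(1))\,\epsilon/\ln(1/\epsilon)$ and $(1+o(1))\,\epsilon/\ln(1/\epsilon)$.*

Proof: As $\gamma\to0$,
$$2-\beta(\gamma)\sim2\gamma\ln(1/\gamma),\qquad1-m(\gamma)\sim\gamma\ln(1/\gamma).$$
Theorem 2 with $k=\lfloor n/2\rfloor$ gives the lower bound. Theorem 4 and (5) give the upper bound for $\epsilon\le3/4$. For larger $\epsilon$, use every edge with probability $2/(3n)$. This mechanism is 1-collusion-proof and has Lorenz factor $3n/2$. ■

## 6. AN EXACTLY COLLUSION-PROOF MECHANISM

By Theorem 2, a 1-collusion-proof mechanism loses a factor $\Omega(\sqrt n)$ in the number of transplants. We now come close to this bound.

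**Theorem 5.** *There is a 1-collusion-proof mechanism whose expected number of transplants is, on every pool, an $\Omega(n^{-0.523})$ fraction of the maximum.*

The idea is to let each vertex reduce the weights of its edges as its load grows. A new edge then hurts the neighbors of both endpoints, and the gain of either endpoint must cover all these losses. We arrange this by sorting edges according to how strongly they respond to each endpoint, and running a separate market for each class.

Assign each vertex to the left or right side by an independent fair coin, and keep only the edges between the sides. The coins do not depend on the reports, so it suffices to prove collusion-proofness for a fixed assignment. We allow a fractional presence $p_{uv}=p_{vu}\in[0,1]$ for each left-right pair. Pools correspond to 0-1 presences.

### 6.1 A Single Market

Fix $\tau=0.913$. For a constant $W\ge1$ to be chosen, let
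$$K(y,z)=\left(\frac{y^{-1/W}+z^{-1/W}}2\right)^{-W}.$$
This mean is increasing and homogeneous of degree one, and
$$\min(y,z)\le K(y,z)\le2^W\min(y,z).$$
Its *elasticity* in $y$ is $\partial\ln K/\partial\ln y=1/(1+(y/z)^{1/W})$. This is $1/(4W)$-Lipschitz in $\ln(y/z)$, and the two elasticities sum to one.

Given presences $p$ and offsets $c_v>0$, a *market* is the solution of
$$K_{uv}=K(y_u,y_v),\qquad X_v=\sum_up_{uv}K_{uv},\qquad Z_v=c_v+X_v,\qquad y_v=Z_v^{-\tau}.$$
These equations define a smooth map on $\ln y$ that contracts the maximum norm by a factor $\tau$. The solution is therefore unique. By the implicit function theorem, it depends smoothly on $p$ and $c$.

Let $\theta_{uv}$ be the elasticity of $K_{uv}$ in $y_u$. Put
$$P_{vu}=\tau p_{uv}K_{uv}\theta_{uv}/Z_u,\qquad t_u=\sum_vP_{vu}.$$
Thus $t_u$ is at most $\tau$ times the largest $\theta_{uv}$ with $p_{uv}>0$. Differentiating the market equations, with dots denoting derivatives, gives
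$$(1+t_v)\dot Z_v+\sum_uP_{vu}\dot Z_u=\sigma_v,\qquad\text{where }\ \sigma_v=\dot c_v+\sum_uK_{uv}\dot p_{uv}.\tag{7}$$

**Lemma 5.** *For every $\sigma$, system (7) has a unique solution, and $\|\dot Z\|_1\le\|\sigma\|_1$.*

*Suppose further that $t_u\le a$ on the left and $t_v\le b$ on the right, where $a+b=\tau'<\sqrt2-1/2$. Let $\sigma=\mathbf 1_u+\mathbf 1_v$ for a left-right pair $uv$. Then every $S$ containing $u$ or $v$ satisfies*
$$\dot Z(S)\ge\eta:=\tfrac14\big(1-(1+2\tau')^2/8\big)>0.$$

Proof: Taking absolute values in (7) and summing gives
$$\sum_v(1+t_v)|\dot Z_v|\le\|\sigma\|_1+\sum_ut_u|\dot Z_u|.$$
This proves the norm bound, and hence invertibility.

Let $D=\operatorname{diag}(1+t_v)$. The solution is $D^{-1}\sum_{j\ge0}(-PD^{-1})^j\sigma$, where the series converges because $PD^{-1}$ has column sums below one.

First take $\sigma=\mathbf 1_u$ with $u$ on the left. Since $P$ joins opposite sides, $\dot Z$ is nonnegative on the left and nonpositive on the right, and $\dot Z_u\ge1/(1+a)$. Let $B$ be the sum of $|\dot Z|$ over the right side. The sum over the left side is at most $1-B$. Adding the equations of the right side gives $B\le a(1-B)$, so $B\le a/(1+a)$. The symmetric statements hold for $\sigma=\mathbf 1_v$.

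By symmetry, assume $a\ge b$. Adding the two solutions yields
$$\dot Z(S)\ge\frac1{1+a}-\frac a{1+a}-\frac b{1+b}=\frac{1-a-2ab}{(1+a)(1+b)}.$$
The denominator is at most 4, and $a+2ab=a(1+2\tau')-2a^2\le(1+2\tau')^2/8$. ■

### 6.2 Combining the Markets

Fix $J=4000$, so that $\tau'=\tau(1+4/J)<\sqrt2-1/2$. For $i=0,\dots,J$, let
$$\lambda_i(\theta)=\cos^2\big(\pi(J\theta-i)/2\big)\quad\text{if }|J\theta-i|\le1,$$
and let $\lambda_i(\theta)=0$ otherwise. These functions are continuously differentiable. On $[0,1]$ they sum to one, and $\sum_i|\lambda_i'|\le4J$.

Choose $\delta\in(0,1)$ and then $W$ so that
$$4(J+1)\delta\le\frac{\eta\,\delta^{\tau^2}}4,\qquad\frac{4J\delta^{-\tau}}W\le\frac{\eta\,\delta^{\tau^2}}4,\qquad W\ge J\ln(2\delta^{-2}).\tag{8}$$
This is possible because $\tau^2<1$. None of these constants depends on $n$.

**The mechanism:** From now on, pairs $uv$ are written with $u$ on the left.

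1. Solve the *reference market*, with presences $p$ and all offsets equal to 1. Unmarked symbols refer to this market.
2. For each $i$, solve market $i$, with presences $p_{uv}\lambda_i(\theta_{uv})$ and offsets $\delta Z_v$. We mark its quantities with a superscript $i$.
3. Use the edge $uv$ with probability $\frac1Q\sum_ip_{uv}\lambda_i(\theta_{uv})K^i_{uv}$, where $Q=\delta^{-\tau}(2^Wn)^{1/(1+\tau)}$.

The utility of $v$ is $\sum_iX^i_v/Q$.

Proof of Theorem 5: We first compare the markets. Since $Z^i\ge\delta Z$, we have $y^i\le\delta^{-\tau}y$. It follows that $Z^i\le\delta Z+\delta^{-\tau}X\le2\delta^{-\tau}Z$. Hence
$$\tfrac12\delta^{\tau^2}y_v\le y^i_v\le\delta^{-\tau}y_v,\qquad
\tfrac12\delta^{\tau^2}K_{uv}\le K^i_{uv}\le\delta^{-\tau}K_{uv}.\tag{9}$$

*Feasibility.* We have $X_v\le2^Wn(1+X_v)^{-\tau}$, so $X_v\le(2^Wn)^{1/(1+\tau)}$. By (9), all utilities are at most one. The graph is bipartite, so step 3 defines a lottery.

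*Number of transplants.* For a present edge $uv$, the number $\mu=\max(X_u,X_v)$ satisfies $\mu\ge K_{uv}\ge1/(1+\mu)$. Thus $\mu\ge1/2$. By (9), one endpoint has utility at least $\delta^{\tau^2}/(4Q)$. Each edge of a fixed maximum matching joins the two sides with probability $1/2$. Since $1/(1+\tau)<0.523$, the claimed bound follows.

*Incentives.* By (8) and (9), the elasticities of a pair in market $i$ differ from its reference elasticities by at most $1/J$. A pair with positive presence in market $i$ therefore has left elasticity within $2/J$ of $i/J$. So Lemma 5 applies to market $i$ with
$$a=\tau(i+2)/J,\qquad b=\tau(J-i+2)/J.$$

Fix a pair $u_0v_0$ with an endpoint in $S$, and raise its presence at unit rate. Write $K_0=K_{u_0v_0}$. In the reference market, Lemma 5 gives $\|\dot Z\|_1\le2K_0$. Consequently,
$$\sum_{uv}p_{uv}K_{uv}|\dot\theta_{uv}|\le\frac1{4W}\sum_vX_v\frac{|\dot Z_v|}{Z_v}\le\frac{K_0}{2W}.\tag{10}$$

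In market $i$, we have $\dot X^i=\dot Z^i-\delta\dot Z$, and the right side of (7) is
$$\sigma^i=\lambda_i(\theta_{u_0v_0})K^i_{u_0v_0}(\mathbf 1_{u_0}+\mathbf 1_{v_0})+\delta\dot Z+\sum_{uv}p_{uv}K^i_{uv}\lambda_i'(\theta_{uv})\,\dot\theta_{uv}(\mathbf 1_u+\mathbf 1_v).$$
Using linearity and Lemma 5, we bound the contributions to $\sum_i\dot X^i(S)$.

- The first terms contribute at least $\eta\,\delta^{\tau^2}K_0/2$, by (9).
- The second terms, together with the corrections $-\delta\dot Z$, contribute at most $4(J+1)\delta K_0$ in absolute value.
- The third terms contribute at most $4J\delta^{-\tau}K_0/W$ in absolute value, by (9) and (10).

By (8), the total is nonnegative. The utility of $S$ is thus nondecreasing in the presence of every pair that meets $S$. Restoring the hidden edges one at a time gives $x^{G'}(S)\le x^G(S)$. ■

## 7. FUTURE WORK

Two gaps remain for arbitrary manipulations. The first is the factor $2+o(1)$ between the exponents in Corollary 4.1. Example 1.2 shows that a better analysis of $\mathsf{Tilt}$ cannot close it.

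The second concerns exact collusion-proofness. The optimal exponent lies in $[1/2,\,0.523]$ for the number of transplants, but we can only place it in $[1/2,\,1]$ for the Lorenz factor. It would be interesting to know whether resisting collusion costs strictly more in fairness than in efficiency.
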